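# Online Non-convex Learning with Limited Retraining

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much retraining is needed to learn non-convex Lipschitz losses in dynamic environments. Xu and Zhang [2024] obtained $O(\sqrt{\tau\log T})$ adaptive regret with FTPL-A, which repeatedly asks an oracle to minimize a linearly perturbed sum of past losses. If a call is charged for the number of losses in its sum, FTPL-A performs $\Theta(T^2)$ *work*. We first show that this is essentially unavoidable for that oracle. On $[-1,1]^d$ with $d=\Theta(\log T)$, a learner that accesses the losses through such calls and point evaluations, with work $wT$ for $1\le w\le\tau$, suffers $\tilde\Omega(\tau^{3/4}w^{-1/4})$ regret on some interval of length $\tau$. Hence $\tilde O(\sqrt T)$ regret requires $\tilde\Omega(T^2)$ work. In fixed dimension, the regret lower bound loses a factor $T^{9/d}$. Next, we match the tradeoff up to logarithmic factors for $d=\Theta(\log T)$. We then show that the barrier disappears on subsets of $\{0,1\}^d$, where the same oracle gives $\mathrm{poly}(d,\log T)\sqrt\tau$ adaptive regret with $\mathrm{poly}(d,\log T)\,T$ expected work. Finally, we extend this guarantee to $[-1,1]^d$ when the oracle accepts coordinate-wise nonlinear perturbations. Our upper bounds assume an exact oracle and an oblivious adversary.

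## 1 Introduction

In online learning, a learner chooses $\mathbf x_t\in\mathcal K$ in round $t$ and then pays $f_t(\mathbf x_t)$. When the environment changes, a good learner should have small regret on every stretch of time. We measure this by the **strongly adaptive regret** [Daniely et al., 2015]

$$
\bar R_A(T,\tau)=\max_{I\subseteq[T],\,|I|=\tau}\Big\{\mathbb E\sum_{t\in I}f_t(\mathbf x_t)-\min_{\mathbf x\in\mathcal K}\sum_{t\in I}f_t(\mathbf x)\Big\},\tag{1}
$$

where $I$ ranges over intervals. The case $\tau=T$ is static regret.

For non-convex Lipschitz losses, follow the perturbed leader (FTPL) attains $O(\sqrt T)$ static regret with an offline optimization oracle [Suggala and Netrapalli, 2020]. Xu and Zhang [2024] run copies of FTPL on intervals of every scale. Their algorithm, FTPL-A, bounds (1) by $O(\sqrt{\tau\log T})$, the rate known for convex losses.

This leaves little room to improve the regret, but the computation is another matter. A sum of linear losses is a single vector, whereas a sum of non-convex losses generally has no short summary. Each oracle call is therefore a training run on a data set. FTPL-A retrains in every round, often on a constant fraction of the history, and submits $\Theta(T^2)$ losses in total. We call this total the **work**.

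One might hope to retrain rarely, or mostly on recent data. We show that the answer depends on the feasible set and on the perturbation (Table 1).

**Table 1:** Regret and work for $d=\Theta(\log T)$. The tilde hides powers of $\log T$. The lower bound assumes $1\le w\le\tau$.

| Method | Feasible set | Perturbation | Adaptive regret | Work |
|---|---|---|---|---|
| FTPL-A [Xu and Zhang, 2024] | $[-1,1]^d$ | linear | $\tilde O(\sqrt\tau)$ | $\Theta(T^2)$ |
| Any learner (Corollary 1) | $[-1,1]^d$ | linear | $\tilde\Omega(\tau^{3/4}w^{-1/4})$ | $wT$ |
| FTPL-S (Theorem 2) | $[-1,1]^d$ | linear | $\tilde O(\sqrt\tau+\tau^{3/4}w^{-1/4})$ | $\tilde O(wT)$ |
| FTPL-L (Theorem 3) | subset of $\{0,1\}^d$ | linear | $\tilde O(\sqrt\tau)$ | $\tilde O(T)$ |
| FTPL-L (Corollary 2) | $[-1,1]^d$ | separable | $\tilde O(\sqrt\tau)$ | $\tilde O(T)$ |

Our contributions are as follows.

- On the cube of dimension $\Theta(\log T)$, we prove that $\tilde O(\sqrt T)$ regret with linear perturbations takes $\tilde\Omega(T)$ calls, each containing $\tilde\Omega(T)$ losses. This holds even if smaller calls and $T^2$ point evaluations are free.
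- In the same setting, we determine the tradeoff between adaptive regret and work up to logarithmic factors.
- On binary feasible sets, or on the cube with separable perturbations, we obtain strongly adaptive regret with near-linear work. The saving relies on adaptivity itself: small regret on short intervals keeps old oracle answers useful.

## 2 Related Work

**Online Non-convex Learning.** Agarwal et al. [2019] introduced the model with a value oracle and a linearly perturbed optimization oracle. They showed that online and statistical learning are polynomially equivalent in it, and asked for a finer comparison of the polynomials. Their algorithm calls the oracle on the whole history in every round, as do those of Suggala and Netrapalli [2020] and Charikar et al. [2026]. For linear losses, the lazy method of Kalai and Vempala [2005] needs far fewer calls. For convex losses, Zhao et al. [2022] and Lu and Hazan [2022] reduce the cost of adaptivity. We know of no earlier superlinear lower bound on work in the non-convex model, and of no near-linear algorithm.

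**Oracle Lower Bounds.** The closest lower bound is that of Hazan and Koren [2016], who hide a succession of good experts so that the oracle reveals each one too late. We borrow this pattern. Their oracle allows no linear perturbation, and such perturbations circumvent their bound. Attias et al. [2026] trade regret against the number of ERM calls in classification. Aggarwal [2026] and Weibel et al. [2026] obtain tradeoffs with exponent $1/4$ for projection-free convex learning. There the feasible set is hidden and the resource is the number of linear optimizations. Here the set is a known cube and the resource is the size of the training sets.

**Techniques.** The depth of our construction comes from a phenomenon familiar in convex hull peeling [Har-Peled and Lidický, 2013]. FTPL-S uses the standard device of sampling one round per block [Awerbuch and Kleinberg, 2008]. FTPL-L combines Prod updates [Cesa-Bianchi et al., 2007; Gaillard et al., 2014], an isolation argument in the spirit of Mulmuley et al. [1987], and the enumeration procedure of Lawler [1972]. Using a short-horizon learner to limit the gains seen by a long-horizon one resembles the width reduction of Peng and Zhang [2023] for memory-bounded prediction.

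## 3 Preliminaries

The losses are fixed in advance. We keep the assumptions of Xu and Zhang [2024], with $\mathcal K$ compact.

**Assumption 1.** *The set $\mathcal K\subset\mathbb R^d$ has $\ell_\infty$-diameter at most $D$.*

**Assumption 2.** *Each $f_t$ is $L$-Lipschitz in the $\ell_1$-norm.*

**Definition 1.** In round $t$, before playing, the learner may adaptively make queries of two kinds.

- An **evaluation** returns $f_s(\mathbf x)$ for a chosen $s<t$ and $\mathbf x\in\mathcal K$. It costs $1$.
- A **call** takes $\mathbf c\in\mathbb R^{t-1}$ and $\sigma\in\mathbb R^d$, and returns a minimizer over $\mathcal K$ of
$$\sum_{s<t}c_sf_s(\mathbf x)-\langle\sigma,\mathbf x\rangle .$$
Its **size** is the number $\|\mathbf c\|_0$ of nonzero weights, and it costs $\max\{1,\|\mathbf c\|_0\}$.

The learner has no other access to the losses. Its **work** is the total cost, and all other computation is free.

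**Remark.** The algorithms of Xu and Zhang [2024] fit this definition with weights in $\{0,1\}$. Real weights also allow discounting, optimism and negated losses. Our lower bound uses the exact oracle that returns the lexicographically smallest minimizer, so it applies to algorithms designed for approximate oracles too. Our upper bounds allow any tie-breaking.

The geometric covering (GC) intervals are the intervals $[i2^k,(i+1)2^k-1]\subseteq[T]$ with $i\ge1$ and $k\ge0$. Their total length is at most $T(1+\log_2T)$. We use three known facts.

**Lemma 1** [Suggala and Netrapalli, 2020, Theorem 1]. *Under Assumptions 1 and 2, consider FTPL with an exact oracle and i.i.d. exponential perturbations of rate $1/(L\sqrt{dm})$. Its expected regret on any fixed sequence of $m$ losses is $O(d^{3/2}DL\sqrt m)$.*

**Lemma 2** [Luo and Schapire, 2015; see Xu and Zhang, 2024, Lemma 3]. *Attach an arbitrary expert to each GC interval, and sample an active expert in each round using AdaNormalHedge. Under Assumptions 1 and 2, the expected regret on each GC interval $I$ against its expert is $O(dDL\sqrt{|I|\log T})$.*

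**Lemma 3** [Daniely et al., 2015]. *Every interval in $[T]$ can be partitioned into GC intervals, at most two of each length.*

If the interval has length $\tau$, the parts in Lemma 3 satisfy $\sum|I|^a\le7\tau^a$ for every $a\ge1/2$.

## 4 Online Non-convex Learning with Limited Work

### 4.1 A Lower Bound

Our main theorem restricts only the evaluations and the large calls.

**Theorem 1.** *There are absolute constants $c_0>0$ and $T_0$ with the following property. Let $T\ge T_0$, $d\ge2$ and $1\le J\le\tau\le T$ be integers, and let $\mathcal K=[-1,1]^d$ and $L=1$. Suppose that, on every loss sequence satisfying Assumption 2, a randomized learner makes in expectation at most $T^2$ evaluations and at most $JT/(32\tau)$ calls of size greater than $36J$. Then some such sequence forces*

$$
\bar R_A(T,\tau)\ge c_0\,T^{-9/d}\frac{\tau}{\sqrt{J\log T}}.
$$

**Corollary 1.** *In the setting of Theorem 1, let $1\le w\le\tau$. Every learner whose expected work is at most $wT$ on all loss sequences suffers, on some sequence,*

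$$
\bar R_A(T,\tau)\ge\frac{c_0\,T^{-9/d}}{\sqrt{2\log T}}\;\tau^{3/4}w^{-1/4}.
$$

The hard losses have narrow wells of depth $r$, which we call *needles*. The needles form $J\approx r^{-2}$ nested layers that disappear one at a time, from the outside in. Every inner needle is the midpoint of two needles of the outermost surviving layer, and all three have the same loss history. No linear perturbation can single out such a midpoint, so the learner needs a fresh call for each layer.

The needles are also surrounded by *decoys* with mean-zero losses. On any weighted sample of fewer than about $r^{-2}$ rounds, some decoy looks at least as good as every needle. Avoiding regret of order $r$ per round therefore takes about $r^{-2}$ calls of size $r^{-2}$.

**Remark.** If $d\ge\log_2T$, then $T^{-9/d}\ge2^{-9}$. Taking $\tau=T$ shows that $\tilde O(\sqrt T)$ regret requires $\tilde\Omega(T^2)$ work, which matches FTPL-A when $d=\Theta(\log T)$. In fixed dimension, it requires $\tilde\Omega(T^{2-36/d})$ work. The proof is unchanged if evaluations also return gradients.

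**Remark.** No such barrier exists for the worst-case dynamic regret that Xu and Zhang [2024] also study. It is folklore that playing a minimizer of $f_{t-1}$ gives dynamic regret at most $dDL+2\sum_{t\ge2}\|f_t-f_{t-1}\|_\infty$, and this takes linear work.

### 4.2 FTPL-S

To match the lower bound, we let each expert of FTPL-A train on a subsample.

---
**Algorithm 1** FTPL-S (input: $w\ge1$)

1. For each GC interval $I$, let $m$ be the largest power of two not exceeding $\min\{|I|,\sqrt{w|I|}\}$.
2. Split $I$ into $m$ equal blocks. Independently draw a uniform round $t_b$ from each block $b$.
3. Throughout block $b$, the expert of $I$ proposes the decision $\mathbf y_b$ that FTPL, tuned for $m$ rounds, makes after seeing $f_{t_1},\dots,f_{t_{b-1}}$.
4. Combine the experts as in Lemma 2.
---

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 1 performs at most $(w+1)T(1+\log_2T)$ work and ensures, for all $\tau$,*

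$$
\bar R_A(T,\tau)=O\Big(d^{3/2}DL\big(\sqrt\tau+\tau^{3/4}w^{-1/4}\big)+dDL\sqrt{\tau\log T}\Big).
$$

**Remark.** Combine this with Corollary 1 and the classical $\Omega(\sqrt\tau)$ bound for linear losses. On $[-1,1]^d$ with $d=\Theta(\log T)$, and for any budget $wT$ with $w\ge2(1+\log_2T)$, the minimax adaptive regret is

$$\tilde\Theta\big(\sqrt\tau+\tau^{3/4}w^{-1/4}\big).$$

In particular, polylogarithmic work per round gives exactly the exponent $3/4$.

## 5 Online Non-convex Learning with Near-linear Work

No vertex of a cube is the midpoint of two others. We now show that on sets of vertices, $\mathrm{poly}(d,\log T)$ calls per GC interval suffice in expectation, however long the interval is.

The algorithm, which we call follow the perturbed list (FTPL-L), rests on two observations. First, a linear perturbation concentrates exponential weights on a short list of vertices. Second, if the learner has small regret on short blocks, no unlisted vertex can gain much weight within one block. The list therefore needs refreshing only between blocks.

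Let $T\ge2$, and scale the losses so that $|f_t(\mathbf x)-f_t(\mathbf y)|\le1$. Set

$$
\gamma=4\ln(2T),\qquad A=2d\gamma,\qquad B=4\lambda^4,
$$

where $\lambda$ is the smallest power of two with $\lambda^2\ge3d^2\gamma$.

---
**Algorithm 2** FTPL-L

1. For each GC interval $I$ with $|I|>4\lambda^2$, create an expert with wealth $U_I=1$, rate $\eta_I=\lambda/\sqrt{|I|}$, and an independent $\sigma_I$ uniform on $[0,A]^d$. Split $I$ into blocks of length $\max\{1,|I|/B\}$.
2. At the first round $t$ of each block, the expert computes the list
$$\mathcal L=\{\mathbf x\in\mathcal K:\phi(\mathbf x)\ge\max_{\mathcal K}\phi-\gamma\},\qquad \phi(\mathbf x)=\langle\sigma_I,\mathbf x\rangle-\eta_I\sum_{s\in I,\,s<t}f_s(\mathbf x).$$
It keeps $U_I/T$ as cash. It divides the rest into stakes $u_{I,\mathbf x}$ for $\mathbf x\in\mathcal L$, in proportion to $e^{\phi(\mathbf x)}$.
3. In each round, draw $\mathbf x_t$ from $p_t(\mathbf x)\propto\sum_{I\ni t}\eta_Iu_{I,\mathbf x}$, where unlisted points have stake zero. If no expert is active, let $p_t$ be any point mass.
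4. Let $\delta_t(\mathbf x)=\sum_{\mathbf y}p_t(\mathbf y)f_t(\mathbf y)-f_t(\mathbf x)$. Multiply each active stake $u_{I,\mathbf x}$ by $1+\eta_I\delta_t(\mathbf x)$.
5. At the end of a block, set $U_I$ to the expert's cash plus its stakes.
---

**Theorem 3.** *Let $\mathcal K\subseteq\{0,1\}^d$, and suppose that $|f_t(\mathbf x)-f_t(\mathbf y)|\le G$ for all $t,\mathbf x,\mathbf y$. Algorithm 2, applied to the losses $f_t/G$, can be implemented with $O(d^5T\log^3T)$ expected work. It ensures, for all $\tau$,*

$$
\bar R_A(T,\tau)=O\big(Gd\sqrt{\tau\log T}\big).
$$

**Remark.** Under Assumption 2 we may take $G=dL$. The regret then depends on $\tau$ and $T$ as that of FTPL-A does, with a larger power of $d$. The work falls from quadratic to near-linear in $T$, without enumerating $\mathcal K$.

## 6 Application to Separable Perturbations

Suppose the oracle accepts a *separable* perturbation $\sum_i\psi_i(x_i)$ in place of $-\langle\sigma,\mathbf x\rangle$, at the same cost. Here each $\psi_i$ is chosen by the learner and may take the value $+\infty$. The learner can then perturb the binary digits of the coordinates.

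**Corollary 2.** *Let $\mathcal K=[-1,1]^d$ and let Assumption 2 hold. With separable perturbations, $O(d^5T\log^8T)$ expected work suffices to ensure, for all $\tau$,*

$$\bar R_A(T,\tau)=O\big(d^2L\sqrt\tau\,\log^{3/2}T\big).$$

**Remark.** For $d=\Theta(\log T)$, Corollaries 1 and 2 concern the same domain and the same losses. Changing only the form of the perturbation reduces the work needed for $\tilde O(\sqrt T)$ regret from $\tilde\Theta(T^2)$ to $\tilde O(T)$.

## 7 Conclusion and Future Work

On the cube of logarithmic dimension, the quadratic work of FTPL-A is optimal up to logarithmic factors for linearly perturbed oracles. Near-linear work suffices on binary sets, or with separable perturbations.

Our lower bound uses nonsmooth losses and is not tight in fixed dimension. It does not cover quadratic regularizers, or solvers that reuse computation across calls. Whether weight decay alone permits near-linear work remains open, as does the best power of $d$ in Theorem 3.

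## References

- N. Agarwal, A. Gonen, and E. Hazan. Learning in non-convex games with an optimization oracle. *COLT*, 2019.
- V. Aggarwal. Sharp oracle–regret tradeoffs for projection-free online convex optimization. arXiv:2610.00254, 2026.
- I. Attias, S. Hanneke, and A. Ramaswami. Regret-oracle complexity tradeoffs in agnostic online learning. arXiv:2605.07155, 2026.
- B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.
- N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- M. Charikar, C. Pabbaraju, and A. Tewari. From non-convex to strongly convex: Curvature-adaptive FTPL for online optimization. arXiv:2606.02948, 2026.
- A. Daniely, A. Gonen, and S. Shalev-Shwartz. Strongly adaptive online learning. *ICML*, 2015.
- P. Gaillard, G. Stoltz, and T. van Erven. A second-order bound with excess losses. *COLT*, 2014.
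- S. Har-Peled and B. Lidický. Peeling the grid. *SIAM J. Discrete Math.*, 2013.
- E. Hazan and T. Koren. The computational power of optimization in online learning. *STOC*, 2016.
- A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *JCSS*, 2005.
- E. Lawler. A procedure for computing the K best solutions to discrete optimization problems and its application to the shortest path problem. *Management Science*, 1972.
- Z. Lu and E. Hazan. On the computational efficiency of adaptive and dynamic regret minimization. arXiv:2207.00646, 2022.
- H. Luo and R. Schapire. Achieving all with no parameters: AdaNormalHedge. *COLT*, 2015.
- K. Mulmuley, U. Vazirani, and V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987.
- B. Peng and F. Zhang. Online prediction in sub-linear space. *SODA*, 2023.
- A. S. Suggala and P. Netrapalli. Online non-convex learning: Following the perturbed leader is optimal. *ALT*, 2020.
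- J. Weibel, P. Gaillard, W. Koolen, and A. Taylor. An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles. arXiv:2610.37845, 2026.
- Z. Xu and L. Zhang. Online non-convex learning in dynamic environments. *NeurIPS*, 2024.
- P. Zhao, Y.-F. Xie, L. Zhang, and Z.-H. Zhou. Efficient methods for non-stationary online learning. *NeurIPS*, 2022.

## A Theoretical Analysis

### A.1 Proof of Theorem 1

We may assume $d\le d_0:=\lceil9\log_2T\rceil$. Otherwise, use losses that depend only on the first $d_0$ coordinates. The remaining coordinates of an oracle answer then depend only on $\sigma$, and $T^{-9/d_0}\ge1/2$.

Set

$$
k=\lceil T^{9/d}\rceil,\qquad r=\frac1{k\sqrt{288\,dJ}},\qquad \kappa=\frac1{4k},\qquad \Delta=18dk^2r^2=\frac1{16J}.
$$

Then $2\le k\le2T^{9/d}$ and $k^d\ge T^9$. We say that a call is *small* if its size is at most $(\kappa/r)^2=18dJ$, and *large* otherwise. Since $d\ge2$, large calls have size greater than $36J$. Define the cone

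$$\Lambda_{\mathbf z,\rho}(\mathbf x)=\max\{0,\rho-\|\mathbf x-\mathbf z\|_\infty\}.$$

**Schedule.** Divide the first $n\tau$ rounds into $n=\lfloor T/\tau\rfloor$ windows of length $\tau$. Each window begins with $J$ consecutive phases of $\ell=\lfloor\tau/J\rfloor$ rounds. Number the $M=nJ$ phases chronologically, and let $j(i)\in[J]$ be the position of phase $i$ in its window. We have $J\ell\ge\tau/2$ and $JT/(2\tau)\le M\le T$.

**Needles.** Let $\Gamma=\{\mathbf g\in3r\mathbb Z^d:\|\mathbf g\|_2\le1/4\}$. Independently give each point of $\Gamma$ at most one label, with each $i\in[M]$ having probability $p=T^{-4}$. Layer $i$ is

$$
Z_i=\{\mathbf g\in\Gamma:\ \mathbf g\text{ has label }i,\ \|\mathbf g\|_2^2\le(J-j(i)+1)\Delta\}.
$$

The points of the layers are the needles. If round $t$ lies in phase $i$, let $\mathcal N_t$ be the union of the layers $Z_{i'}$ with $i'\ge i$ in the same window. If $t$ lies in no phase, let $\mathcal N_t=\emptyset$.

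**Decoys.** Let $H$ be a Hadamard matrix whose order $N$ is a power of two in $[T,2T)$. Write $h_{t,m}$ for the entries of $[H,-H]$. Choose $2N\le k^d$ distinct points

$$\mathbf a_m\in\{1/2+\kappa,\ 1/2+3\kappa,\ \dots,\ 1-\kappa\}^d.$$

Let $\mathcal D_m$ consist of the $2^d$ points obtained from $\mathbf a_m$ by changing signs of coordinates. The convex hull of each $\mathcal D_m$ contains $\Gamma$.

**Losses.** With independent uniform signs $\xi_t$, define

$$
f_t=\xi_t\sum_{m=1}^{2N}h_{t,m}\sum_{\mathbf a\in\mathcal D_m}\Lambda_{\mathbf a,\kappa}\;-\;\sum_{\mathbf g\in\mathcal N_t}\Lambda_{\mathbf g,r}.\tag{2}
$$

The cones of all decoys and needles are positive on pairwise disjoint open cubes inside $\mathcal K$, and they vanish at the corners of $\mathcal K$. Hence $f_t$ is $1$-Lipschitz in $\ell_\infty$, and therefore in $\ell_1$.

Let $\mathcal E_1$ be the following event: for every phase $i$, each $\mathbf g\in\Gamma$ with $\|\mathbf g\|_2^2\le(J-j(i))\Delta$ is the midpoint of two distinct points of $Z_i$. Taking $\mathbf g=0$ shows that every layer is nonempty on $\mathcal E_1$.

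**Lemma 4.** *For sufficiently large $T$, $\Pr(\mathcal E_1^c)\le1/32$.*

*Proof.* Fix such $i$ and $\mathbf g$. As $\mathbf u$ ranges over $\{0,\dots,k-1\}^d$, the numbers $\langle\mathbf g,3r\mathbf u\rangle$ lie in an interval of length at most

$$3rk\|\mathbf g\|_1\le\frac{3rk\sqrt d}{4}=\sqrt{8J}\cdot\frac\Delta4 .$$

Cover this interval by at most $4\sqrt T$ intervals of length $\Delta/4$. One of them receives at least $T^{8.5}/4$ vectors $\mathbf u$. Let $\mathbf u_0$ be the lexicographically smallest of these, and put $\mathbf v=3r(\mathbf u-\mathbf u_0)$ for each of the others. Then

$$
\|\mathbf v\|_2^2\le\Delta/2,\qquad|\langle\mathbf g,\mathbf v\rangle|\le\Delta/4,
\qquad\text{so}\qquad\|\mathbf g\pm\mathbf v\|_2^2\le\|\mathbf g\|_2^2+\Delta .
$$

Thus $\mathbf g\pm\mathbf v\in\Gamma$, and both points belong to $Z_i$ if they have label $i$. The vectors $\mathbf v$ are distinct and lexicographically positive, so the pairs $\{\mathbf g\pm\mathbf v\}$ are disjoint. There are at least $T^{8.5}/5$ pairs. The probability that none lies in $Z_i$ is at most $\exp(-p^2T^{8.5}/5)=\exp(-\sqrt T/5)$.

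Finally, $\ln|\Gamma|\le d\ln(1+k\sqrt{8dJ})=O(\log^2T)$. A union bound over $i$ and $\mathbf g$ finishes the proof. ∎

Let $C_0$ consist of the corners of $\mathcal K$ and the points of all the sets $\mathcal D_m$.

**Lemma 5.** *On $\mathcal E_1$, the answer to a small call lies in $C_0$. The answer to a large call in round $t$ lies in $C_0\cup Z_1\cup\dots\cup Z_i$, where $i$ is the last phase whose first round is at most $t$.*

*Proof.* Let $F=\sum_{s<t}c_sf_s$. Say that $\mathbf x$ is *shielded* if it is a convex combination $\sum_q\theta_q\mathbf y_q$ of points $\mathbf y_q\ne\mathbf x$ of $\mathcal K$, with all $\theta_q>0$ and $\sum_q\theta_qF(\mathbf y_q)\le F(\mathbf x)$.

If a shielded point minimizes $F-\langle\sigma,\cdot\rangle$, then every $\mathbf y_q$ does too, and one of them is lexicographically smaller. Hence the oracle never returns a shielded point. Four cases cover all points outside the stated sets.

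(a) A point that is not a corner and has $F(\mathbf x)=0$ is shielded by the corners. This includes all non-corner points outside the open cubes.

(b) A point of an open cube other than its center lies strictly between the center and a boundary point of that cube. Since $F$ is affine on this segment, the point is shielded.

(c) Suppose the call is small and $\mathbf g$ is a needle. The rows of $H$ are orthogonal, so

$$
\frac1N\sum_{m=1}^N\Big(\sum_sc_s\xi_sh_{s,m}\Big)^2=\|\mathbf c\|_2^2 .
$$

Both signs of each column occur in $[H,-H]$, so some $m$ has $F\le-\kappa\|\mathbf c\|_2$ on all of $\mathcal D_m$. On the other hand,

$$
F(\mathbf g)\ge-r\|\mathbf c\|_1\ge-r\sqrt{\|\mathbf c\|_0}\,\|\mathbf c\|_2\ge-\kappa\|\mathbf c\|_2 .
$$

Thus $\mathcal D_m$ shields $\mathbf g$.

(d) Suppose $\mathbf g\in Z_{i'}$ with $i'>i$. If the window of phase $i'$ begins after round $t$, then $F(\mathbf g)=0$ and (a) applies. Otherwise, $t$ lies in phase $i$ of that same window, and $\|\mathbf g\|_2^2\le(J-j(i))\Delta$. On $\mathcal E_1$, the point $\mathbf g$ is the midpoint of two points of $Z_i$. For $s<t$, the loss $f_s$ equals $-r$ at all three points if $s$ is in this window, and $0$ otherwise. So $\mathbf g$ is shielded. ∎

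**A simulated run.** We now run the learner, with the same random coins, against simulated answers. Layer $Z_i$ is *opened* just before the first large call of phase $i$ is answered, or at the end of that phase if it has no large call.

- A call is answered by the lexicographically smallest minimizer over the finite set given in Lemma 5.
- An evaluation is answered using (2) with all unopened layers deleted.

These answers depend only on the signs $\xi$ and the opened layers. If the learner is undefined on some transcript, extend it arbitrarily.

A *probe* is an evaluation or a play. It *hits* if its point is within $\ell_\infty$-distance $r$ of a needle in an unopened layer. On $\mathcal E_1$, the real and simulated runs coincide up to the first hit.

Let $\mathcal E_2$ be the event that none of the first $9T^2$ probes of the simulated run hits. To bound its probability, fix $q$ and consider the event that the $q$-th probe is made with exactly $i$ layers open and lies within distance $r$ of $\mathbf g\in\Gamma$. This event is determined by the coins, $\xi$, and $Z_1,\dots,Z_i$. Conditionally on these, independence of the labels gives

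$$
\Pr\Big(\mathbf g\in\bigcup_{i'>i}Z_{i'}\Big)\le\frac{Mp}{1-Mp}\le2T^{-3}.
$$

The grid has spacing $3r$, so for fixed $q$ these events are disjoint over $(i,\mathbf g)$. Each probe therefore hits with probability at most $2T^{-3}$. For large $T$, we get $\Pr(\mathcal E_2^c)\le18/T\le1/32$.

**Regret.** Let $\mathcal E_3$ be the event that the real run makes at most $8T^2$ evaluations and at most $JT/(4\tau)\le M/2$ large calls. Markov's inequality gives $\Pr(\mathcal E_3)\ge3/4$. Hence $\mathcal E=\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$ has probability at least $11/16$.

On $\mathcal E$, the real run has at most $9T^2$ probes, so the two runs agree throughout and no probe hits. Moreover, at least $M/2$ phases contain no large call. During such a phase, every needle of $\mathcal N_t$ is in an unopened layer, so the second sum in (2) vanishes at $\mathbf x_t$.

That sum is always at most $r$, and it is zero outside the phases. The first term of (2) has mean zero at $\mathbf x_t$, because $\xi_t$ is independent of $\mathbf x_t$. Therefore

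$$
\mathbb E\sum_{t\le n\tau}f_t(\mathbf x_t)\ge-r\ell M\big(1-\Pr(\mathcal E)/2\big).
$$

In each window, a corner has total loss $0$. On $\mathcal E_1$, a needle of the window's last layer has total loss $-r\ell J$. The expected regrets of the $n$ windows thus sum to at least

$$
r\ell M\big(\Pr(\mathcal E)/2-\Pr(\mathcal E_1^c)\big)\ge r\ell M/4 .
$$

So some window, under some realization of the losses, has expected regret at least $r\ell J/4\ge r\tau/8$. Substituting $k\le2T^{9/d}$ and $d=O(\log T)$ into the definition of $r$ proves the theorem. ∎

### A.2 Proof of Corollary 1

Take $J=\lceil\sqrt{w\tau}\rceil$, so that $J\le\tau$ and $w\tau\le J^2\le4w\tau$. The expected number of evaluations is at most $wT\le T^2$. The expected number of calls of size greater than $36J$ is at most $wT/(36J)\le JT/(36\tau)$. Now apply Theorem 1. ∎

### A.3 Proof of Theorem 2

The expert of $I$ makes $m$ calls of cost at most $m$, and $m^2\le w|I|$. The meta-algorithm evaluates its proposal once per round. Summing over the GC intervals gives the bound on work.

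The decision $\mathbf y_b$ is independent of $t_b$. For any fixed $\mathbf x$, the expert's expected regret on $I$ against $\mathbf x$ is therefore

$$
\frac{|I|}m\,\mathbb E\sum_{b=1}^m\big(f_{t_b}(\mathbf y_b)-f_{t_b}(\mathbf x)\big)=O\Big(d^{3/2}DL\,\frac{|I|}{\sqrt m}\Big),
$$

where we applied Lemma 1 conditionally on $t_1,\dots,t_m$. The choice of $m$ gives

$$|I|/\sqrt m\le\sqrt2\,\big(\sqrt{|I|}+|I|^{3/4}w^{-1/4}\big).$$

Add the meta-regret from Lemma 2, and sum over the partition in Lemma 3. ∎

### A.4 Proof of Theorem 3

Assume $G=1$. We begin by showing that the lists are short and carry almost all the weight.

**Lemma 6.** *Fix $F:\mathcal K\to\mathbb R$, let $\sigma$ be uniform on $[0,A]^d$, and put $\phi=\langle\sigma,\cdot\rangle-F$. For $u\ge0$, let $\nu(u)$ count the points $\mathbf x\in\mathcal K$ with $\phi(\mathbf x)\ge\max\phi-u$. Then $\mathbb E\,\nu(u)\le(1+2u/A)^d$.*

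*Proof.* Let $\Omega_{\mathbf x}$ be the set of $\sigma\in[0,A]^d$ for which $\mathbf x$ is counted. Translate it by $u(2\mathbf x-\mathbf 1)$. For each $\mathbf y\ne\mathbf x$, this raises $\phi(\mathbf x)-\phi(\mathbf y)$ by $u\|\mathbf x-\mathbf y\|_1\ge u$. So $\mathbf x$ is a maximizer throughout the translated set.

The translated sets lie in $[-u,A+u]^d$. They overlap only where two points tie, which is a null set. Hence $\sum_{\mathbf x}\operatorname{vol}(\Omega_{\mathbf x})\le(A+2u)^d$. ∎

The block boundaries are deterministic and the losses are fixed, so Lemma 6 applies to every block of every expert. Since $A=2d\gamma$, it gives $\mathbb E\,\nu(u)\le e^{u/\gamma}$. In particular, $\mathbb E|\mathcal L|\le e$.

Let $\pi(\mathbf x)\propto e^{\phi(\mathbf x)}$ be the corresponding distribution on all of $\mathcal K$. Using $\pi(\mathbf x)\le e^{\phi(\mathbf x)-\max\phi}$ and $\gamma\ge2$, we get

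$$
\mathbb E\,\pi(\mathcal K\setminus\mathcal L)\le\int_\gamma^\infty e^{-u}\,\mathbb E\,\nu(u)\,du\le2e^{1-\gamma}=\frac{e}{8T^4}.
$$

There are at most $T^2$ pairs of an expert and a block. By Markov's inequality and a union bound, with probability at least $1-1/T$,

$$
\pi(\mathcal K\setminus\mathcal L)\le\frac1{eT}\quad\text{for every expert and every block.}\tag{3}
$$

**Wealth.** Since $\eta_I<1/2$ and $|\delta_t|\le1$, the stakes remain positive. The definition of $p_t$ gives

$$\sum_{I\ni t}\sum_{\mathbf x}\eta_Iu_{I,\mathbf x}\,\delta_t(\mathbf x)=0 .$$

Thus the total wealth of all experts, active or not, never changes. There are at most $T$ experts, so $U_I\le T$ at all times.

**Induction over scales.** We claim that, on the event (3), every GC interval $I$ satisfies

$$
\sum_{t\in I}\delta_t(\mathbf x)\le2\lambda\sqrt{|I|}\qquad\text{for all }\mathbf x\in\mathcal K.\tag{4}
$$

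For $|I|\le4\lambda^2$, this follows from $\delta_t\le1$. Let $I$ be longer, assume (4) for all shorter GC intervals, and drop the subscript $I$. Define

$$
\Phi=\sum_{\mathbf x\in\mathcal K}\exp\Big(\langle\sigma,\mathbf x\rangle+\eta\sum_s\delta_s(\mathbf x)\Big),
$$

where $s$ ranges over the elapsed rounds of $I$. At the start of a block, the exponent differs from $\phi(\mathbf x)$ by a quantity independent of $\mathbf x$. The normalized summands are therefore $\pi(\mathbf x)$.

Consider a block of length $\ell$, and let $\rho(\mathbf x)=\eta\sum_{t\in\text{block}}\delta_t(\mathbf x)$. If $\ell=1$, then $\rho\le\eta<1$. Otherwise, the block is a GC interval of length $|I|/B$, and the induction hypothesis gives

$$\rho\le2\eta\lambda\sqrt{|I|/B}=1 .$$

This bound holds for unlisted points as well. Write primes for values at the end of the block. By (3),

$$
\frac{\Phi'}{\Phi}=\sum_{\mathbf x\in\mathcal K}\pi(\mathbf x)e^{\rho(\mathbf x)}\le\frac1T+\sum_{\mathbf x\in\mathcal L}\pi(\mathbf x)e^{\rho(\mathbf x)} .
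$$

The initial stake on $\mathbf x\in\mathcal L$ is at least $(1-1/T)U\pi(\mathbf x)$. Since $1+z\ge e^{z-z^2}$ for $|z|\le1/2$,

$$
\frac{U'}{U}\ge\frac1T+\Big(1-\frac1T\Big)e^{-\eta^2\ell}\sum_{\mathbf x\in\mathcal L}\pi(\mathbf x)e^{\rho(\mathbf x)}\ge\Big(1-\frac1T\Big)e^{-\eta^2\ell}\,\frac{\Phi'}{\Phi}.
$$

Multiply these inequalities over the blocks of $I$. We have $(1-1/T)^T\ge1/4$ and $\eta^2|I|=\lambda^2$, and initially $\Phi\le2^de^{dA}$. Since also $\langle\sigma,\mathbf x\rangle\ge0$, every $\mathbf x$ satisfies

$$
T\ge\frac{e^{-\lambda^2}}{4\cdot2^de^{dA}}\exp\Big(\eta\sum_{t\in I}\delta_t(\mathbf x)\Big).
$$

Finally, $dA+d\ln2+\ln(4T)\le3d^2\gamma\le\lambda^2$. Hence $\eta\sum_{t\in I}\delta_t(\mathbf x)\le2\lambda^2$, which is (4).

By Lemma 3, on the event (3) the sum of $\delta_t(\mathbf x)$ over any interval of length $\tau$ is at most $14\lambda\sqrt\tau$. Off this event, it is at most $\tau$. Since $\mathbb E\,\delta_t(\mathbf x)=\mathbb E f_t(\mathbf x_t)-f_t(\mathbf x)$,

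$$
\bar R_A(T,\tau)\le14\lambda\sqrt\tau+1=O\big(d\sqrt{\tau\log T}\big).
$$

**Work.** A *face* of $\{0,1\}^d$ is obtained by fixing some coordinates. One call maximizes $\phi$ over the points of $\mathcal K$ in a face, or shows that there are none. To do this, add to each fixed coordinate of $\sigma$ a term of the appropriate sign and of magnitude greater than $dA+\eta|I|$, which bounds the range of $\phi$. Computing $\phi$ at the answer takes at most $|I|$ evaluations.

Start with the whole cube, which yields $\max\phi$. Discard a face if it is empty or if its best point $\mathbf x$ is not in $\mathcal L$. Otherwise, record $\mathbf x$ and partition the rest of the face into at most $d$ faces, according to the first free coordinate that differs from $\mathbf x$. Then recurse on these faces.

This procedure lists $\mathcal L$ with at most $1+d|\mathcal L|$ calls and at most $2|I|(1+d|\mathcal L|)$ work. Updating the stakes during the block takes at most $|I||\mathcal L|$ further evaluations. Each block therefore costs $O(d|I|)$ in expectation, and each expert has at most $B=O(d^4\log^2T)$ blocks. Summing over the GC intervals gives $O(dBT\log T)=O(d^5T\log^3T)$. ∎

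### A.5 Proof of Corollary 2

Let $b=\lceil\log_2T\rceil$. Restrict each coordinate to the midpoints of $2^b$ equal subintervals of $[-1,1]$. Rounding a comparator to this grid costs at most $dL/T$ per round.

Binary expansion identifies the grid with $\{0,1\}^{db}$. A linear function of the digits, extended by $+\infty$ off the grid, is separable in the original coordinates. So the separable oracle implements Definition 1 on $\{0,1\}^{db}$. Apply Theorem 3 in dimension $db$ with $G=2dL$. ∎
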